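\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,theorem}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vare}{\varepsilon}
\newcommand{\halpha}{\widehat{\alpha}}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\hrho}{\widehat{\varrho}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
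\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}
\theoremstyle{change}\theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}{Theorem.}[section]
\newtheorem{Def}{Definition.}[section]
\theorembodyfont{\rm}
\newtheorem{Rem}{Remark.}[section]

\begin{document}

\begin{center}
{\bfseries\Large Exact rates of convergence of CLS estimators\\[1mm]
for nonprimitive unstable INAR(2) models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the speed of convergence in the two limit theorems of Barczy,
Isp\'any and Pap for conditional least squares estimators in nonprimitive
unstable INAR(2) models. For every nondegenerate innovation law with finite
fourth moment, the Kolmogorov distance has exact order $n^{-1/2}$ in both
theorems. For the Dickey--Fuller limit, the leading error is an explicit
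oscillating lattice term, concentrated in a window of width $n^{-1/2}$ around
the origin. At every fixed nonzero point the error is $O(n^{-1})$.
\end{abstract}

\section{Introduction and main results}

Integer-valued autoregressive (INAR) processes model counts by replacing the
multiplications in an autoregression with binomial thinnings. Du and Li
\cite{DL} proved asymptotic normality of the conditional least squares (CLS)
estimator for stable models. Nearly unstable models of order one were treated
by Isp\'any et al.\ \cite{IPZ} and Drost et al.\ \cite{DAW}. For order two,
Barczy, Isp\'any and Pap \cite{BIP10} found the limit laws of the CLS estimator
in the two nonprimitive unstable cases. In \cite{BIP14} they added the
primitive case and estimated the innovation mean as well. Lu and Isp\'any
\cite{LI} recently developed weighted estimators and a unit root test for the
primitive case. These limit theorems come without error bounds. Here we find
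the exact order of the error in both theorems of \cite{BIP10}.

The closest work on error bounds that we know concerns ordinary
autoregressions and quadratic forms. Phillips \cite{Phi} and Park \cite{Park}
derived asymptotic expansions of unit root statistics. G\"otze and Tikhomirov
\cite{GT99} proved Kolmogorov bounds for quadratic forms under three moments and
applied them to nonstationary AR(1) processes. For forms of sufficiently high
rank, errors of order $n^{-1}$ were obtained by Bentkus and G\"otze \cite{BG},
G\"otze and Tikhomirov \cite{GT05} and G\"otze and Zaitsev \cite{GZ}. Our
problem differs in two respects. The distribution function of the CLS
estimator is given by an inequality of degree four in the innovations.
Moreover, in the Dickey--Fuller case the limiting quadratic form drops to rank
one at the origin, where the discreteness of the innovations becomes visible.

\begin{Def}
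An INAR(2) process with autoregressive parameter $(\alpha,\beta)\in[0,1]^2$
and zero start is defined by $X_{-1}=X_0=0$ and
\[
 X_k=\sum_{j=1}^{X_{k-1}}\xi_{k,j}+\sum_{j=1}^{X_{k-2}}\eta_{k,j}+\vare_k,
 \qquad k\in\NN.
\]
All the variables $\xi_{k,j},\eta_{k,j},\vare_k$ are independent, $\xi_{k,j}$
and $\eta_{k,j}$ are Bernoulli with means $\alpha$ and $\beta$, and the
innovations $\vare_k$ have a common law on $\{0,1,2,\ldots\}$.
\end{Def}

The process is \emph{unstable} if $\alpha+\beta=1$ and \emph{nonprimitive} if
$\alpha\beta=0$, so our two cases are $(1,0)$ and $(0,1)$. Put
$\mu:=\EE\vare_1$ and $\sigma^2:=\Var\vare_1$. We always assume
$0<\sigma^2<\infty$, which implies $\mu>0$. (If $\sigma=0<\mu$, the estimator
is eventually exact.) As in \cite{BIP10}, $\mu$ is known and
$(\halpha_n,\hbeta_n)$ is any measurable minimizer of
\[
 \sum_{k=1}^n(X_k-\alpha'X_{k-1}-\beta'X_{k-2}-\mu)^2,
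 \qquad(\alpha',\beta')\in\RR^2.
\]
Let $\hrho_n:=\halpha_n+\hbeta_n$. Fix $\lambda\in\RR$, and let $F_n$ be the
distribution function of
\[
 T_n:=\begin{cases}
 \sqrt n\,\big(\halpha_n-1+\lambda(\hrho_n-1)\big)&\text{in the case $(1,0)$,}\\
 n\,\big(\hbeta_n-1+\lambda(\hrho_n-1)\big)&\text{in the case $(0,1)$.}
 \end{cases}
\]
Up to sign, $\lambda=0$ and $\lambda=-1$ give the two coordinates of the
normalized error.

Throughout, $n$ is sufficiently large. Positive constants $C,c$ and implied
constants may depend on the innovation law, on $\lambda$ and on fixed
exponents, but not on $n$, $x$ or the sample. We write $a_n\asymp b_n$ for
$cb_n\leq a_n\leq Cb_n$, and $\Phi$ for the standard normal distribution
function.

\begin{Thm}\label{T10}
Let $(\alpha,\beta)=(1,0)$ and $s:=2\sigma/\sqrt{\mu^2+4\sigma^2}$.
\begin{enumerate}
\item[\textup{(i)}] If $\EE\vare_1^r<\infty$ for some $r\in(2,3]$, then
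 $\sup_x|F_n(x)-\Phi(x/s)|\leq Cn^{1-r/2}$.
\item[\textup{(ii)}] If $\EE\vare_1^4<\infty$, then
 $\sup_x|F_n(x)-\Phi(x/s)|\asymp n^{-1/2}$.
\end{enumerate}
\end{Thm}

We prove Theorem \ref{T10} in Section \ref{S10}.

For the second case, let $\cW$ be a standard Wiener process and $F$ the
distribution function of $\int_0^1\cW_u\,\dd\cW_u/\int_0^1\cW_u^2\,\dd u$. Let
$p$ be the density of $(\cW_1,\int_0^1\cW_u^2\,\dd u)$, which is smooth by
Lemma \ref{Lgauss}. Fix a possible value $e_0$ of $\vare_1$, and let $h$ be the
largest integer with $\PP(\vare_1\in e_0+h\ZZ)=1$. Put $\mu_n:=\mu$ for even
$n$ and $\mu_n:=\mu-2e_0$ for odd $n$. Finally, define
\begin{gather*}
 \delta_n:=\EE\big[\vare_1^2\min(1,\vare_1^2/n)\big],\qquad
 \gamma(z):=\frac{3\mu}{4\sigma}+\frac{3(1+2\lambda)\sigma z}{\mu},\\
 \tau(z)^2:=\int_0^1\Var\Big(\frac{\vare_1(\vare_1-\mu)}{2\sigma}
                 -u\gamma(z)\vare_1\Big)\dd u,\\
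 \Theta_n(y):=\frac{2h}{\pi\sigma}\sum_{j=1}^\infty\frac{\cos(\pi j\mu_n/h)}{j}
 \int_0^\infty\sin\Big(\frac{2\pi j\sigma(\sqrt n+yz)}{h}\Big)
 e^{-2\pi^2j^2\tau(z)^2/h^2}p(1,z)\,\dd z.
\end{gather*}

\begin{Thm}\label{T01}
Let $(\alpha,\beta)=(0,1)$.
\begin{enumerate}
\item[\textup{(i)}] With no further moment condition,
\[
 |F_n(x)-F(x)|\leq C\delta_n+\frac{C}{\sqrt n\,(1+nx^2)},\qquad x\in\RR.
\]
\item[\textup{(ii)}] If $\EE\vare_1^4<\infty$, then
\[
 \sup_x\big|F_n(x)-F(x)-n^{-1/2}\Theta_n(\sqrt n\,x)\big|=o(n^{-1/2}).
\]
If $\EE\vare_1^3<\infty=\EE\vare_1^4$, then $\sup_x|F_n(x)-F(x)|=o(n^{-1/2})$.
\item[\textup{(iii)}] If $\EE\vare_1^4<\infty$, then for every $q\in[1,\infty)$,
\[
 \sup_x|F_n(x)-F(x)|\asymp n^{-1/2},\qquad
 \Big(\int_{-1}^1|F_n(x)-F(x)|^q\,\dd x\Big)^{1/q}\asymp n^{-\frac12-\frac1{2q}}.
\]
\end{enumerate}
\end{Thm}

We prove Theorem \ref{T01} in Section \ref{S01}.

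\begin{Rem}
Since $\delta_n\to0$ and $\lambda$ is arbitrary, the two parts (i) contain
Theorems 1.1 and 1.2 of \cite{BIP10}, by tightness and the Cram\'er--Wold
device. The first of those theorems assumed four moments. If
$\EE\vare_1^r<\infty$ with $r\in(2,4]$, then $\delta_n=O(n^{1-r/2})$. In
particular, under four moments a test of $(\alpha,\beta)=(0,1)$ that compares
$T_n$ with a nonzero Dickey--Fuller quantile has level error $O(n^{-1})$,
although the innovations never satisfy Cram\'er's condition.
\proofend
\end{Rem}

\begin{Rem}
The two rates $n^{-1/2}$ have different causes. In the case $(1,0)$ there is
a bias, which cannot vanish for nonnegative innovations. In the case $(0,1)$
the smooth terms of this order cancel. What remains is a sawtooth term of the
kind found by Esseen \cite{Ess} for lattice sums, damped by the fluctuations
of $\sum\vare_k(\vare_k-\mu)$ and $\sum k\vare_k$. An infinite fourth moment
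makes the damping complete, which explains why heavier tails give faster
convergence in part (ii). We claim no lower bounds under fewer than four
moments, and none at a fixed $x\neq0$.
\proofend
\end{Rem}

Section \ref{SCLS} gives a formula for $T_n$ that serves both cases. Sections
\ref{S10} and \ref{S01} are independent of each other, and notation
introduced in either of them is local to it.

\section{CLS estimators}\label{SCLS}

Put $\vare_0:=0$, $M_k:=\vare_k-\mu$ and $S_k:=\vare_1+\cdots+\vare_k$. Sums
over $k$ run from $1$ to $n$ unless stated otherwise. Like \cite{BIP14}, we
change the regressors so as to separate their growth rates:
\begin{align*}
 (U_k,V_k,\kappa)&:=(X_{k-2},\ \vare_{k-1},\ \lambda)&&\text{in the case $(1,0)$,}\\
 (U_k,V_k,\kappa)&:=(X_{k-1}+X_{k-2},\ X_{k-2}-X_{k-1},\ 1+2\lambda)
 &&\text{in the case $(0,1)$.}
\end{align*}
In the first case $X_k=S_k$, and in the second $U_k=S_{k-1}$. Write
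\[
 A:=\sum U_k^2,\quad B:=\sum V_k^2,\quad\Gamma:=\sum U_kV_k,\quad
 P:=\sum M_kU_k,\quad Q:=\sum M_kV_k.
\]

\begin{Lem}\label{LCLS}
Suppose that $\vare_k>0$ for some $k\leq n-2$. Then $AB>\Gamma^2$, the CLS
estimator is unique, and
\begin{equation}\label{ratio}
 \frac{(1-\kappa\Gamma/A)Q-(\Gamma-\kappa B)P/A}{B-\Gamma^2/A}
\end{equation}
equals $T_n/\sqrt n$ in the case $(1,0)$ and $T_n/n$ in the case $(0,1)$.
\end{Lem}

\noindent{\bf Proof.}
The vectors $(X_{k-1})_{k\leq n}$ and $(X_{k-2})_{k\leq n}$ are nonzero and
have their first nonzero entries at different places. Hence they are linearly
independent, and so are $(U_k)$ and $(V_k)$. The sum of squares is
$\sum(M_k-aU_k-bV_k)^2$, where $(\alpha',\beta')=(1+b,a-b)$ in the first case
and $(\alpha',\beta')=(a-b,1+a+b)$ in the second. It is minimal at
\[
 a=\frac{BP-\Gamma Q}{AB-\Gamma^2},\qquad b=\frac{AQ-\Gamma P}{AB-\Gamma^2}.
\]
In both cases the quantity required is $b+\kappa a$.
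\proofend

We shall also use the identity
\begin{equation}\label{MS}
 \sum M_kS_{k-1}=\mu\sum(k-1)M_k+\tfrac12(S_n-\mu n)^2-\tfrac12\sum M_k^2
\end{equation}
and the truncated innovations $\bar\vare_k:=\vare_k\one_{\{\vare_k\leq\sqrt n\}}$.

\section{Proofs for the nonprimitive unstable case $(1,0)$}\label{S10}

We use the following case of Chen and Shao \cite[Theorem 2.6]{CS}. If
$2<r\leq3$ and $Z_1,\ldots,Z_n$ are centered, $1$-dependent and satisfy
$\Var(\sum Z_k)=1$, then
\begin{equation}\label{CS}
 \Big|\PP\Big(\sum Z_k\leq w\Big)-\Phi(w)\Big|
 \leq C(1+|w|)^{-r}\sum\EE|Z_k|^r,\qquad w\in\RR,
\end{equation}
with an absolute constant $C$.

Assume $\EE\vare_1^r<\infty$, and put
\begin{gather*}
 d_n:=n^{1-r/2},\qquad v:=\sigma^2+\mu^2/4,\qquad
 v_n:=\EE\bar\vare_1^2-3\mu^2/4=v+O(d_n),\\
 \xi_k:=n^{-1/2}M_k\Big(\vare_{k-1}-\frac{3\mu k}{2n}\Big),\qquad N:=\sum\xi_k.
\end{gather*}
Split $\{1,\ldots,n\}$ into $I_1:=\{k\leq n/2\}$ and $I_2:=\{k>n/2\}$. For
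$i=1,2$ let
\[
 N_i:=\sum_{k:\,k-1,\,k\in I_i}\xi_k,\qquad
 \zeta_i:=\frac1n\sum_{k\in I_i}(\bar\vare_k^2-\EE\bar\vare_1^2),
\]
and put $N_0:=N_1+N_2$, $\zeta_0:=\zeta_1+\zeta_2$. The $\xi_k$ are martingale
differences, so $s_i^2:=\EE N_i^2\asymp1$. Both $s_0^2$ and $\EE N^2$ equal
$\sigma^2v+O(1/n)$. Also $\EE\zeta_i^2\leq\EE\bar\vare_1^4/n\leq Cd_n$.

As is customary for self-normalized sums, the random part of the denominator
will be moved into the numerator.

\begin{Lem}\label{Llin}
For $i\in\{0,1,2\}$, $|x|\leq2\log n$ and $w\in\RR$,
\[
 |\PP(N_i-x\zeta_i\leq w)-\Phi(w/s_i)|\leq Cd_n\Big(\frac{1+|x|}{1+|w|}\Big)^r.
\]
\end{Lem}

\noindent{\bf Proof.}
The variable $N_i-x\zeta_i$ is a sum of centered $1$-dependent terms. Since
$\bar\vare_k^2/n\leq\vare_k/\sqrt n$, their $r$-th absolute moments add up to
at most $C(1+|x|)^rd_n$. Further,
$|\Cov(N_i,\zeta_i)|\leq Cn^{-1/2}\EE|M_1\bar\vare_1^2|\leq Cd_n$, so the
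variance is $s_i^2+O((1+x^2)d_n)$. Apply \eqref{CS}, and note that the
derivative of $t\mapsto\Phi(w/t)$ is $O((1+|w|)^{-r})$ for $t\asymp1$.
\proofend

\noindent{\bf Proof of Theorem \ref{T10}.}
(i) For $i=1,2$ put
\[
 R_i:=1+\vare_{\min I_i}+\vare_{\max I_i}+|N_i|
   +n^{-1/2}\max_l\Big|\sum_{k\in I_i,\,k\leq l}M_k\Big|,
 \qquad R:=R_1+R_2.
\]
The inequalities of Doob and Burkholder give $\EE R^r\leq C$. For a small
constant $c_0>0$ let
\[
 \Omega_n:=\Big\{\max_{k\leq n}\vare_k\leq\sqrt n,\ R\leq c_0\sqrt n,\
 |\zeta_1|\leq c_0,\ |\zeta_2|\leq c_0\Big\}.
\]
By Markov's inequality, $\PP(\Omega_n^c)\leq Cd_n$. On $\Omega_n$ we use
$|S_k-\mu k|\leq R\sqrt n$, $\Gamma=(S_{n-1}^2-B)/2$,
$P=\sum M_kS_{k-1}-Q$ and \eqref{MS} to get
\begin{gather*}
 A=\tfrac13\mu^2n^3+O(Rn^{5/2}),\qquad
 \Gamma=\tfrac12\mu^2n^2+O(Rn^{3/2}),\\
 B=n(\EE\bar\vare_1^2+\zeta_0)+O(R\sqrt n),\qquad N=N_0+O(R^2/\sqrt n),\\
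 \sum kM_k=O(Rn^{3/2}),\qquad Q=O(R\sqrt n),\qquad P=\mu\sum kM_k+O(R^2n).
\end{gather*}
Substitution in \eqref{ratio} gives
\begin{equation}\label{Tstar}
 T_n=T_n^*+O(R^2/\sqrt n)\quad\text{on }\Omega_n,\qquad
 T_n^*:=N_0/(v_n+\zeta_0).
\end{equation}

Let $|x|\leq\log n$. Lemma \ref{Llin} with $i=0$ and $w=xv_n$ shows that
\[
 \PP(T_n^*\leq x,\,\Omega_n)=\Phi(x/s)+O(d_n).
\]
If, on $\Omega_n$, exactly one of $T_n$ and $T_n^*$ is at most $x$, then
$|T_n^*-x|<\epsilon_i:=CR_i^2/\sqrt n$ for $i=1$ or $i=2$. We treat $i=1$; the
other case is the same with the blocks exchanged. The event $\epsilon_1>1$ has
probability $O(n^{-1/2})$.

Condition on the innovations in $I_1$, with $\epsilon_1\leq1$ and
$|\zeta_1|\leq c_0$. Put $x_\pm:=x\pm\epsilon_1$,
$w_\pm:=x_\pm(v_n+\zeta_1)-N_1$ and $E_\pm:=\{N_2-x_\pm\zeta_2\leq w_\pm\}$.
On $\{|\zeta_2|\leq c_0\}$ we have $E_\pm=\{T_n^*\leq x_\pm\}$. Moreover
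$1+|x_\pm|\leq CR_1(1+|w_\pm|)$. By Lemma \ref{Llin}, the conditional
probability of $\{|T_n^*-x|<\epsilon_1\}\cap\Omega_n$ is therefore at most
\[
 \PP(E_+)-\PP(E_-)+\PP(|\zeta_2|>c_0)\leq C\epsilon_1+Cd_nR_1^r.
\]
The right side has expectation $O(d_n)$. This proves (i) for $|x|\leq\log n$.
Monotonicity and the normal tail bound extend it to all $x$.

(ii) Only the lower bound remains. Under four moments,
$\PP(\Omega_n^c)$, $|v_n-v|$ and $\EE\zeta_0^2$ are $O(1/n)$, and
$\EE R^4\leq C$. By \eqref{Tstar}, the variables
$W_n:=\sqrt n(T_n-N/v)\one_{\Omega_n}$ satisfy
$|W_n|\leq C(R^2+R\sqrt n|\zeta_0|)$. Hence they are bounded in $L^{4/3}$.

We compute the limit of $\EE W_n$. For a polynomial $g(u)$ write
$Z(g):=n^{-1/2}\sum g(k/n)M_k$, and put
\[
 Z':=n^{-1/2}\sum(\vare_k^2-\EE\vare_1^2),\qquad
 Z'':=n^{-1}\sum M_k(X_{k-2}-\mu k).
\]
Both $Z'$ and $Z''$ are centered and bounded in $L^2$, while $N$ and $Z(g)$ are
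bounded in $L^4$. Up to errors $O_\PP(1/n)$,
\begin{align*}
 A/n^3&=\mu^2/3+\mu Z(1-u^2)/\sqrt n,&
 \Gamma/n^2&=\mu^2/2+\mu Z(1)/\sqrt n,\\
 B/n&=\sigma^2+\mu^2+Z'/\sqrt n,&
 P/n^{3/2}&=\mu Z(u)+Z''/\sqrt n.
\end{align*}
The terms of \eqref{ratio} containing $\kappa$ contribute $O_\PP(1/n)$ to
$T_n$. Consequently,
\[
 W_n=-\frac3{2v}\big(Z(3u^2-1)Z(u)+Z''\big)
     -\frac N{v^2}\Big(Z'-\frac{3\mu}4Z(1+3u^2)\Big)+o_\PP(1).
\]
Orthogonality of martingale differences gives
\begin{gather*}
 \EE[Z(3u^2-1)Z(u)]\to\sigma^2/4,\qquad
 \EE[NZ(1+3u^2)]\to\mu\sigma^2/8,\\
 \EE[NZ']\to\mu\Cov(\vare_1,\vare_1^2)/4.
\end{gather*}
By uniform integrability,
\[
 \EE W_n\to b:=-\frac{3\sigma^4+2\mu\Cov(\vare_1,\vare_1^2)}{8v^2}.
\]
Since $\vare_1\geq0$, the covariance is nonnegative, so $b<0$.

Let $f_K(x):=K\arctan(x/K)$, so that $0\leq1-f_K'(x)\leq\min(1,x^2/K^2)$. As
$\EE N=0$ and $f_K$ is odd, \eqref{CS} yields
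\[
 \sqrt n\,|\EE f_K(N/v)|\leq C\int_\RR\frac{1-f_K'(x)}{(1+|x|)^3}\,\dd x,
\]
which tends to $0$ as $K\to\infty$. By the mean value theorem,
\[
 \big|\sqrt n\,\EE[f_K(T_n)-f_K(N/v)]-\EE W_n\big|
 \leq\EE\Big[|W_n|\min\Big(1,\frac{T_n^2+N^2/v^2}{K^2}\Big)\Big]+\frac{CK}{\sqrt n}.
\]
The expectation on the right tends to $0$ as $K\to\infty$, uniformly in $n$, by
tightness and uniform integrability. Thus for some fixed $K$ and all large $n$,
$\sqrt n\,|\EE f_K(T_n)|\geq|b|/2$. On the other hand, integration by parts
gives $|\EE f_K(T_n)|\leq\pi K\sup_x|F_n(x)-\Phi(x/s)|$.
\proofend

\section{Proofs for the nonprimitive unstable case $(0,1)$}\label{S01}

We condition on the unordered pairs of consecutive innovations. The
alternating partial sums then form a walk with independent random signs. We
prove a limit theorem for this walk which is local in its endpoint and has
mean error $O(\delta_n)$ (Lemma \ref{Llocal}). Summing over the endpoint
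produces the lattice term (Lemma \ref{Lsum}). The Fourier estimates rest on
three classical devices: the symmetrization of G\"otze \cite{Go}, Lindeberg's
replacement method and Gaussian interpolation.

Let $\HH$ be the space of functions on $[0,1]$ with
$\|g\|^2:=g(1)^2+\int_0^1g^2<\infty$, and for $s,t\in\RR$ let
\[
 H(g):=sg(1)+t\int_0^1g(u)^2\,\dd u.
\]
Put $m:=\lfloor n/2\rfloor$, $k_j:=n-2m+2j$ for $0\leq j\leq m$, and
$\hbar:=2h/(\sigma\sqrt n)$. Fix a finite set $\cS$ of positive possible values
of $|\vare_2-\vare_1|$ with greatest common divisor $h$. A \emph{ramp} is a
measurable $\chi:\RR\to[0,1]$ equal to $0$ on $(-\infty,-2]$ and to $1$ on
$[0,\infty)$. Given a ramp, put $\chi_j(u):=\chi(nu-k_j)/(\sigma\sqrt n)$ for
$1\leq j\leq m$.

If the $\eta_j$ are independent, and each is centered normal or a multiple of
a symmetric sign, then the inequalities of Jensen and Khintchine give
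\begin{equation}\label{Khin}
 \EE\Big\|\sum_j\eta_j\chi_j\Big\|^q\leq C\Big(\frac1n\sum_j\EE\eta_j^2\Big)^{q/2},
 \qquad q\geq2.
\end{equation}

\begin{Lem}\label{Ldecay}
Let $\cZ=\cB+\sum_{j\in I}\eta_j\chi_j$, where $I\subset\{1,\ldots,m\}$, $\chi$
is a ramp and the $\eta_j$ are independent. Let $\Pi$ be a polynomial of degree
at most $d$ in the $\eta_j$ with random complex coefficients. Suppose that
these coefficients and the $\HH$-valued variable $\cB$ are jointly independent
of $(\eta_j)$, and that one of the following holds:
\begin{enumerate}
\item[\textup{(G)}] $|I|\geq cn$, and the $\eta_j$ are centered normal with
 variances in $[c,1/c]$;
\item[\textup{(R)}] each $\eta_j$ is uniform on $\{-w,w\}$ for some $w\in\cS$,
 and each $w\in\cS$ occurs at least $cn$ times.
\end{enumerate}
Then for every $K\in\NN$,
\[
 |\EE[\Pi e^{\ii H(\cZ)}]|\leq C(\EE|\Pi|^2)^{1/2}(1+|s|+|t|)^{-K},
 \qquad|s|\leq\pi/\hbar,\quad|t|\leq n.
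\]
Here $C$ depends only on $K,d,c,\sigma,\cS$ and on bounds for the moments of
$\|\cB\|$.
\end{Lem}

\noindent{\bf Proof.}
Let $I_0,\ldots,I_d\subset I$ be disjoint, and let $\EE_l$ denote integration
over $(\eta_j)_{j\in I_l}$. Every monomial of $\Pi$ misses one of these sets,
so $\prod_l(1-\EE_l)\Pi=0$. Hence $\Pi=\sum_l\EE_l\prod_{l'<l}(1-\EE_{l'})\Pi$,
and the $l$-th term does not depend on $(\eta_j)_{j\in I_l}$. For every real
function $\Psi$ of the variables involved it follows that
\begin{equation}\label{remove}
 |\EE[\Pi e^{\ii\Psi}]|\leq2^{d+1}\,\EE|\Pi|\,\max_l\|\EE_le^{\ii\Psi}\|_\infty.
\end{equation}
We may assume that $|s|+|t|$ is large.

\emph{Case 1: $|t|>|s|^{1/4}$.} Choose the $I_l$ of size $\asymp n$, using a
single value $w$ under (R). Since $K$ is arbitrary, it suffices to prove
$|\EE_le^{\ii H(\cZ)}|\leq C|t|^{-K}$. Choose in $I_l$ successive groups
\[
 E_1<E_1'<\cdots<E_{6K}<E_{6K}'
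\]
of $N\asymp n$ indices each. Put $E:=\bigcup E_r$ and $E':=\bigcup E_r'$, and fix
all other variables. For $i\neq j$, the coefficient of $\eta_i\eta_j$ in
$H(\cZ)$ is
\[
 c_{ij}=2t\int_0^1\chi_i\chi_j
 =\frac{2t}{\sigma^2n^2}\Big(n-k_{\max(i,j)}+\int_{-2}^0\chi\Big).
\]
Let $\phi_j$ be the characteristic function of $\eta_j$, and let
$\tilde\eta_i$ be the difference of two independent copies of $\eta_i$. Apply
the Cauchy--Schwarz inequality to the integration over $E'$ and expand the
square. This gives
\begin{equation}\label{symm}
 |\EE_{E\cup E'}e^{\ii H(\cZ)}|^2\leq\EE\prod_{j\in E'}|\phi_j(\theta_j)|,
 \qquad\theta_j:=\sum_{i\in E}c_{ij}\tilde\eta_i.
\end{equation}
With $Z_r:=n^{-1/2}\sum_{i\in E_1\cup\cdots\cup E_r}\tilde\eta_i$ we have
\[
 \theta_j-\theta_{j'}=4t\sigma^{-2}n^{-3/2}(j'-j)Z_r,\qquad j,j'\in E_r'.
\]

The $6K$ increments of $(Z_r)$ are independent. By the Berry--Esseen theorem,
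each has modulus at most $2|t|^{-1/6}$ with probability $O(|t|^{-1/6})$. Also
$\PP(|Z_r|>|t|^{1/12})\leq C|t|^{-K}$ by Markov's inequality. Thus, outside an
event of probability $O(|t|^{-K})$, some $r$ satisfies
$|t|^{-1/6}\leq|Z_r|\leq|t|^{1/12}$.

For this $r$, list $E_r'$ as $j_1<\cdots<j_N$, and let
$L:=\lceil n|t|^{-2/3}\rceil\leq N/2$. The gaps $j_{i+L}-j_i$ are at least $L$
and add up to at most $Ln$. So at least $N/4$ of them lie in $[L,4Ln/N]$. For
the corresponding pairs $(j,j')$,
\[
 c|t|^{1/6}n^{-1/2}\leq|\theta_j-\theta_{j'}|\leq C|t|^{5/12}n^{-1/2}
 \leq C|t|^{-1/12}.
\]
It follows that
$|\phi_j(\theta_j)\phi_{j'}(\theta_{j'})|\leq e^{-c(\theta_j-\theta_{j'})^2}$.
This is clear under (G), and under (R) it follows from
$2|\cos x\cos y|\leq1+|\cos(x-y)|$. Each index lies in at most two pairs, so
the product in \eqref{symm} is at most $\exp(-c|t|^{1/3})$. Hence \eqref{symm} is
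$O(|t|^{-K})$, uniformly in the fixed variables. Now replace $K$ by $2K$.

\emph{Case 2: $|t|\leq|s|^{1/4}$.} Choose $d+8K+1$ disjoint sets $I_l$, each
with $\lceil n/|s|\rceil$ indices (that many for each $w\in\cS$ under (R)).
Write $\cZ=\cZ_0+\cV$, where $\cV$ is the contribution of these indices. Then
\[
 H(\cZ)=H(\cZ_0)+s\cV(1)+\Xi,\qquad\Xi:=t\int_0^1(2\cZ_0\cV+\cV^2).
\]
By \eqref{Khin}, every $L^q$ norm of $\Xi$ is $O(|s|^{-1/4})$. Replacing
$e^{\ii\Xi}$ by its Taylor polynomial of degree $4K-1$ therefore costs
$C(\EE|\Pi|^2)^{1/2}|s|^{-K}$. The product of this polynomial with $\Pi$ has
degree at most $d+8K$ and $L^1$ norm at most $C(\EE|\Pi|^2)^{1/2}$. Apply
\eqref{remove} to this product, with $\Psi=H(\cZ_0)+s\cV(1)$, and use
\[
 |\EE_le^{\ii\Psi}|=\prod_{j\in I_l}\big|\phi_j\big(s/(\sigma\sqrt n)\big)\big|
 \leq e^{-c|s|}.
\]
Under (R) the last inequality holds because $\gcd\cS=h$ implies
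$\prod_{w\in\cS}|\cos w\theta|\leq e^{-c\theta^2}$ for $|\theta|\leq\pi/(2h)$.
\proofend

We apply this lemma to derivatives of the functionals
\begin{equation}\label{f}
 f(g)=g(1)^{d_1}\Big(\int_0^1g^2\Big)^{d_2}e^{\ii H(g)},\qquad
 d_1,d_2\in\{0,1,\ldots\}.
\end{equation}
For $a\in\HH$ and a bounded measurable real symmetric kernel $\Delta$ on
$[0,1]^2$, put
\[
 \cL f(g):=f'(g)[a]+\tfrac12f''(g)[\Delta].
\]
Here $f''(g)[\Delta]$ is obtained from $f''(g)[v,v]$ by writing $\Delta(u,u')$
for $v(u)v(u')$. In any derivative of $f$, the directions $v_i$ enter only
through factors $v_i(1)$, $\int gv_i$ and $\int v_iv_j$. Hence, for $i=1,2$,
$\cL^if=\Pi_ie^{\ii H}$, where $\Pi_i$ is a polynomial of bounded degree and
\begin{equation}\label{Lbound}
 |\Pi_i(g)|\leq C(\|a\|+\sup|\Delta|)^i(1+|s|+|t|)^{2i}(1+\|g\|)^C.
\end{equation}

\begin{Lem}\label{Lgauss}
The density $p$ exists, is a Schwartz function, is even in its first argument,
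and vanishes when its second argument is nonpositive. There is a real Schwartz
function $\ell=\ell_{a,\Delta}$ such that, for all $f$ in \eqref{f},
\[
 \iint y^{d_1}z^{d_2}e^{\ii(sy+tz)}\ell(y,z)\,\dd y\,\dd z=\EE\cL f(\cW).
\]
It is linear in $(a,\Delta)$, each of its Schwartz seminorms is
$O(\|a\|+\sup|\Delta|)$, and $\ell_{a,0}$ is odd in $y$.
\end{Lem}

\noindent{\bf Proof.}
Take the ramp that is linear on $[-2,0]$, and
$\eta_j:=\sigma\sqrt n(\cW_{k_j/n}-\cW_{k_{j-1}/n})$. Then
$\cW-\sum_j\eta_j\chi_j$ is independent of $(\eta_j)$, so $\cW$ satisfies (G).
As $n$ can be arbitrarily large, Lemma \ref{Ldecay} applies to $\cW$ for all
$(s,t)\in\RR^2$. Up to powers of $\ii$, the derivatives in $(s,t)$ of
$\EE e^{\ii H(\cW)}$ and of $\EE(\cL e^{\ii H})(\cW)$ are $\EE f(\cW)$ and
$\EE\cL f(\cW)$. They decrease rapidly, so Fourier inversion gives $p$ and
$\ell$, with the bounds supplied by \eqref{Lbound}. The symmetries follow on
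replacing $\cW$ by $-\cW$, and $\ell$ is real because changing the sign of
$(s,t)$ conjugates its transform. The support property is clear.
\proofend

We now return to the process. Put
\[
 D_k:=(-1)^{n-k}(X_k-X_{k-1})=\sum_{i=1}^k(-1)^{n-i}\vare_i,\qquad
 \cD(u):=\frac{D_{\lfloor nu\rfloor}}{\sigma\sqrt n},
\]
and let $Y:=\cD(1)$ and $J:=\int_0^1\cD^2=B/(\sigma n)^2$. Let $\cG$ be
generated by $\vare_{k_0}$ and the unordered pairs
$\{\vare_{k_j-1},\vare_{k_j}\}$, $1\leq j\leq m$. Given $\cG$, the variables
$\eta_j:=\vare_{k_j}-\vare_{k_j-1}$ are independent and uniform on
$\{-w_j,w_j\}$, where $w_j:=|\eta_j|$. In particular $Y$ lies in a
$\cG$-measurable translate $\LL$ of $\hbar\ZZ$.

From now on $\chi:=\frac12\one_{[-1,0)}+\one_{[0,\infty)}$. Then
$\cD=a+\sum_j\eta_j\chi_j$, where
\[
 a(u):=\frac1{\sigma\sqrt n}\Big(\vare_{k_0}\one_{\{nu\geq1\}}
 -\frac12\sum_{j=1}^m(\vare_{k_j-1}+\vare_{k_j})
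  \one_{\{\lfloor nu\rfloor=k_j-1\}}\Big).
\]
This function is $\cG$-measurable, and so are
\begin{align*}
 \Delta(u,u')&:=\sum_{j=1}^mw_j^2\chi_j(u)\chi_j(u')-\min(u,u'),\\
 \zeta_1&:=\frac3{\mu n^2}\sum_{j=1}^mk_j(M_{k_j-1}+M_{k_j}),\qquad
 \zeta_2:=\frac1{\sigma^2n}\sum(\vare_kM_k-\sigma^2)-\frac{\mu^2\zeta_1}{2\sigma^2},\\
 \rho&:=n^{-1/2}+\|a\|+\sup|\Delta|+|\zeta_1|+|\zeta_2|\\
 &\qquad+\frac1n\max_{0\leq j\leq m}|S_{k_j}-\mu k_j|
  +\frac1n\Big(\sum\vare_k^4\Big)^{1/2}.
\end{align*}
Let $\ell:=\ell_{a,\Delta}$. For a small constant $c_0>0$, let $\Omega_n\in\cG$
be the event on which $\max_{k\leq n}\vare_k\leq\sqrt n$, $\rho\leq c_0$, and each
$w\in\cS$ occurs at least $c_0n$ times in each of $(w_j)_{j\leq m/2}$ and
$(w_j)_{j>m/2}$. On $\Omega_n$, Lemma \ref{LCLS} applies and
$\sum\vare_k^2=O(n)$.

\begin{Lem}\label{Lgood}
The quantities $1/n$, $\PP(\Omega_n^c)$, $\EE[\rho^2;\Omega_n]$,
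$|\EE[\zeta_i;\Omega_n]|$ and $\sup|\EE[\Delta;\Omega_n]|$ are all $O(\delta_n)$.
\end{Lem}

\noindent{\bf Proof.}
Since $\vare_1$ is an integer, $\EE\vare_1^2/n\leq\delta_n\leq\EE\vare_1^2$.
Moreover $n\PP(\vare_1>\sqrt n)$, $\EE(\vare_1-\bar\vare_1)$,
$\EE(\vare_1^2-\bar\vare_1^2)$ and $\EE\bar\vare_1^4/n$ are at most $\delta_n$.
We have $2\sigma^2\sum_j\chi_j(u)\chi_j(u')=\min(u,u')+O(1/n)$, and the summands
are nonincreasing in $j$. Summation by parts gives
\[
 \sup|\Delta|\leq\frac Cn\Big(1+\max_l\Big|\sum_{j\leq l}(w_j^2-2\sigma^2)\Big|\Big).
\]

Let a bar mean that each $\vare_k$ is replaced by $\bar\vare_k$, with $\mu$ and
$\sigma$ unchanged. The bounds above and Doob's inequality give
$\EE\bar\rho^2\leq C(\delta_n+\delta_n^2)\leq C\delta_n$. They also give
$|\EE\bar Z|\leq C\delta_n$ for each $Z\in\{\zeta_1,\zeta_2,\Delta(u,u')\}$.
Chebyshev's inequality, applied to $\bar\rho$ and to the numbers of
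occurrences, yields $\PP(\Omega_n^c)\leq C\delta_n$. On $\Omega_n$ the barred
and unbarred quantities agree, so
\[
 |\EE[Z;\Omega_n]|\leq|\EE\bar Z|+\big(\EE\bar\rho^2\,\PP(\Omega_n^c)\big)^{1/2}
 \leq C\delta_n.
\]
\proofend

Next we need Esseen's smoothing inequality \cite[Chapter V, Theorem 2]{Pet}.
Consider a finite measure and a finite signed measure on $\RR$ with the same
total mass, the latter having a continuous density bounded in modulus by $b$.
If $d(t)$ is the difference of their Fourier transforms, then for every $T>0$
their values on any interval differ by at most
$C\int_{-T}^T|d(t)/t|\,\dd t+Cb/T$, with an absolute constant $C$.

\begin{Lem}\label{Llocal}
On $\Omega_n$, for every $y\in\LL$ and every interval $I\subset\RR$,
\[
 \Big|\PP(Y=y,\,J\in I\,|\,\cG)-\hbar\int_I(p+\ell)(y,z)\,\dd z\Big|
 \leq\frac{C\hbar\rho^2}{1+y^2}.
\]
\end{Lem}

\noindent{\bf Proof.}
All expectations are conditional on $\cG$. Let $|s|\leq\pi/\hbar$ and
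$|t|\leq n$, and let $f$ be as in \eqref{f}. We first show that
\begin{equation}\label{fourier}
 \EE f(\cD)=\EE f(\cW)+\EE\cL f(\cW)+O\big(\rho^2(1+|s|+|t|)^{-4}\big).
\end{equation}
Take independent variables $\eta_j^*$ with laws $N(0,w_j^2)$, independent of
$(\eta_j)$ and $\cW$, and put $G:=\sum_j\eta_j^*\chi_j$. Replace $\eta_j$ by
$\eta_j^*$ in $\cD$ for $j=1,\ldots,m$ in turn. At step $j$, expand $f$ in the
$j$-th variable to third order, with integral remainder. The first three
moments agree, so only the remainders contribute. They are averages of terms
$\EE[\Pi e^{\ii H(\cZ)}]$ with
\[
 (\EE|\Pi|^2)^{1/2}\leq Cw_j^4n^{-2}(1+|s|+|t|)^4,
\]
by \eqref{Khin}. If $j\leq m/2$, apply Lemma \ref{Ldecay} under (R) to the
indices $i>m/2$ with $w_i\in\cS$. If $j>m/2$, apply it under (G) to the indices
$i\leq m/2$ with $w_i\in\cS$. The remaining terms form $\cB$, whose moments are
bounded by \eqref{Khin}. Since $\sum_jw_j^4\leq n^2\rho^2$, the difference
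$\EE f(\cD)-\EE f(a+G)$ is within the error in \eqref{fourier}.

Next let $\cZ_u:=ua+\sqrt u\,G+\sqrt{1-u}\,\cW$ for $u\in[0,1]$. The kernel
$\Delta$ is the difference of the covariance kernels of $G$ and $\cW$. By
Gaussian integration by parts, the first two derivatives of $\EE f(\cZ_u)$ in
$u$ are $\EE\cL f(\cZ_u)$ and $\EE\cL^2f(\cZ_u)$. Condition (G) holds for
$\cZ_u$, through $\cW$ if $u\leq1/2$ and through $G$ otherwise. Taylor's
formula, \eqref{Lbound} and Lemma \ref{Ldecay} now give \eqref{fourier}.

Fix $y\in\LL$, and let $d(t)$ be the difference of the Fourier transforms of
the measures
\[
 (1+y^2)\hbar^{-1}\PP(Y=y,\,J\in\dd z),\qquad(1+y^2)(p+\ell)(y,z)\,\dd z.
\]
We have
$\one_{\{Y=y\}}=\frac\hbar{2\pi}\int_{-\pi/\hbar}^{\pi/\hbar}e^{\ii s(Y-y)}\dd s$.
Multiply \eqref{fourier} by $e^{-\ii sy}$ and integrate over $|s|\leq\pi/\hbar$,
for $d_1\in\{0,2\}$ and $d_2\in\{0,1\}$. By Lemma \ref{Lgauss}, the range
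$|s|>\pi/\hbar$ contributes $O(\hbar^2(1+|t|)^{-2})$ to the inversion integrals
for $p+\ell$. Therefore
\[
 |d(t)|+|d'(t)|\leq C\rho^2(1+|t|)^{-2},\qquad|t|\leq n.
\]
Add $d(0)$ times the standard normal law to the second measure, which makes the
masses equal. The resulting density is bounded by $C$, and
$\int_{-n}^n|d(t)-d(0)e^{-t^2/2}|\,|t|^{-1}\dd t\leq C\rho^2$. The smoothing
inequality with $T=n$ completes the proof.
\proofend

For a Schwartz function $\varphi$ on $\RR^2$, $b\in[1/2,2]$ and $x\in\RR$, define
\[
 \cI_\varphi(b,x):=\iint_{y^2\leq b+2xz}\varphi(y,z)\,\dd y\,\dd z,\qquad
 \Sigma_\varphi(b,x):=\hbar\sum_{y\in\LL}\int_{(y-\nu)^2\leq b+2xz}\varphi(y,z)\,\dd z,
\]
where $\nu:=\mu/(2\sigma\sqrt n)$. By It\^o's formula, $F(x)=\cI_p(1,x)$. Let
$\psi(u):=u-\lfloor u\rfloor-1/2$, take any $y_0\in\LL$, and put
\[
 L(b,x):=-\hbar\sum_{\iota=\pm1}\int_{b+2xz\geq0}
 \psi\Big(\frac{r+\iota(y_0-\nu)}\hbar\Big)p(r,z)\,\dd z,
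 \qquad r:=\sqrt{b+2xz}.
\]

\begin{Lem}\label{Lsum}
The following hold uniformly in $b$, $x$ and $\LL$. Where $\varphi$ appears, the
constants are bounded by a fixed Schwartz seminorm of $\varphi$.
\begin{enumerate}
\item[\textup{(a)}] The first and second partial derivatives of $\cI_\varphi$
 are $O(1/(1+|x|))$.
\item[\textup{(b)}] $\Sigma_\varphi=\cI_\varphi+O(n^{-1/2})$ and
 $\Sigma_p=\cI_p+L+O(n^{-1})$.
\item[\textup{(c)}] $|L(b,x)|\leq Cn^{-1/2}(1+nx^2)^{-1}+Cn^{-1}$.
\end{enumerate}
\end{Lem}

\noindent{\bf Proof.}
(a) For $x\neq0$, integrate first in $z$, over a half-line with endpoint
$(y^2-b)/(2x)$. Differentiating under the $y$-integral proves the claim for
$|x|\geq1$.

For $|x|\leq2$, use a smooth cutoff in $y$ to split $\varphi$ into a part
supported in $|y|\leq1/2$ and a part vanishing for $|y|\leq1/4$. For the first
part the endpoint has modulus at least $1/(8|x|)$. Thus
$\cI_\varphi-\iint\varphi$ and its derivatives are $O(|x|^K)$ for every $K$, and
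extend smoothly to $x=0$. For the second part,
$u\mapsto\int_{y^2\leq u}\varphi(y,z)\,\dd y$ is smooth on $\RR$, and its
derivatives decrease rapidly in $z$, uniformly in $u$. Substitute $u=b+2xz$ and
differentiate under the $z$-integral.

(b) Fix $z$ with $b+2xz\geq0$. Euler's summation formula, with one integration
by parts in the remainder, gives
\begin{align*}
 \hbar\sum_{y\in\LL,\,|y-\nu|\leq r}\varphi(y,z)
 ={}&\int_{\nu-r}^{\nu+r}\varphi(y,z)\,\dd y\\
 &-\hbar\sum_{\iota=\pm1}\psi\Big(\frac{r+\iota(y_0-\nu)}\hbar\Big)
  \varphi(\nu-\iota r,z)+O\Big(\frac{\hbar^2}{1+z^2}\Big).
\end{align*}
Since $\nu=O(\hbar)$, integration in $z$ gives the first claim. For $\varphi=p$,
the integral on the right is even in $\nu$, so setting $\nu=0$ in it costs
$O(\nu^2/(1+z^2))$. Also $p(\nu-\iota r,z)=p(r,z)+O(\nu/(1+z^2))$. This gives
the second claim.

(c) Clearly $|L|\leq C\hbar$. For $x\neq0$, take $r\in[0,\infty)$ as the
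variable of integration. Then $\psi$ is integrated against
$g(r):=|x|^{-1}r\,p(r,(r^2-b)/(2x))$. We have $g(0)=0$, $|g'(0)|\leq C/|x|$ and
\[
 g''=\frac{2p_y}{|x|}+\frac r{|x|}
 \Big(p_{yy}+\frac{3p_z+2rp_{yz}}x+\frac{r^2p_{zz}}{x^2}\Big).
\]
Integrate the first term in $r$ and the second in $z$, using
$|\dd z|=r\,\dd r/|x|$. This gives $\int_0^\infty|g''|\leq C(1+x^{-2})$. The
function $\psi$ has bounded first and second periodic primitives, so two
integrations by parts yield $|L|\leq C\hbar^3(1+x^{-2})$. The two bounds
together give (c).
\proofend

\noindent{\bf Proof of Theorem \ref{T01}.}
We have $V_{k+1}=-\vare_k-V_k$ and $X_{n-1}=(S_n-D_n)/2$. Telescoping gives
\[
 \Gamma=-X_{n-1}^2,\qquad2Q=D_n^2-\mu D_n-\sum\vare_kM_k.
\]
Work on $\Omega_n$. Since $S_k$ is nondecreasing, $|S_k-\mu k|\leq n\rho+\mu$
for all $k\leq n$. Together with \eqref{MS} and $0\leq X_{n-1}\leq S_n$, this
gives
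\begin{gather*}
 A=\tfrac13\mu^2n^3(1+O(\rho)),\qquad nP/A=\zeta_1+O(\rho^2),\\
 X_{n-1}^2/n^2=\mu^2/4+O(\rho(1+|Y|)),\qquad|\Gamma|/A+\Gamma^2/(n^2A)=O(1/n).
\end{gather*}
By Lemma \ref{LCLS}, the inequality $T_n\leq x$ is equivalent to
\[
 \Big(1-\frac{\kappa\Gamma}A\Big)\frac{2Q}{\sigma^2n}
 +2\Big(\frac{X_{n-1}^2}{\sigma^2n^2}+\kappa J\Big)\frac{nP}A
 \leq2x\Big(J-\frac{\Gamma^2}{\sigma^2n^2A}\Big).
\]
This has the form $(Y-\nu)^2\leq1+\zeta_2+2(x-\kappa\zeta_1)J+R$, where
\[
 |R|\leq C\rho^2\big(1+(Y-\nu)^2+J\big)+C|x|/n.
\]

Let $|x|\leq\sqrt n$. Replace $R$ by its upper or lower bound and divide by
$1\mp C\rho^2$. On $\Omega_n$ we obtain
\begin{equation}\label{sandwich}
 \{(Y-\nu)^2\leq b_-+2x_-J\}\subset\{T_n\leq x\}
 \subset\{(Y-\nu)^2\leq b_++2x_+J\},
\end{equation}
where $b_\pm$ and $x_\pm$ are $\cG$-measurable and
\begin{equation}\label{bx}
 b_\pm=1+\zeta_2+O(\rho^2+|x|/n),\qquad
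 x_\pm=x-\kappa\zeta_1+O(\rho^2(1+|x|)).
\end{equation}
If $c_0$ is small, then $b_\pm\in[1/2,2]$, and $x_\pm$ and $x-\kappa\zeta_1$ lie
within $(1+|x|)/2$ of $x$.

For each value of $Y$, the outer events in \eqref{sandwich} restrict $J$ to an
interval. By Lemma \ref{Llocal}, their conditional probabilities are
$\Sigma_{p+\ell}(b_\pm,x_\pm)+O(\rho^2)$. The seminorms of $\ell$ are $O(\rho)$.
So by Lemma \ref{Lsum} (a), (b) and Taylor's formula, these probabilities equal
\[
 F(x)+\zeta_2\,\partial_b\cI_p(1,x)-\kappa\zeta_1\,\partial_x\cI_p(1,x)
 +\cI_\ell(1,x)+L(b_\pm,x_\pm)+O(\rho^2).
\]
The function $\ell_{a,0}$ is odd in $y$ and contributes nothing to
$\cI_\ell(1,x)$. The rest of $\cI_\ell(1,x)$ is linear in $\Delta$ and bounded
by $C\sup|\Delta|$. Take expectations on $\Omega_n$ and use Lemma \ref{Lgood}:
\begin{equation}\label{key}
 \EE[L(b_-,x_-);\Omega_n]-C\delta_n\leq F_n(x)-F(x)
 \leq\EE[L(b_+,x_+);\Omega_n]+C\delta_n.
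\end{equation}

(i) The derivative of $n^{-1/2}(1+nx^2)^{-1}$ is $O(1/(1+|x|))$. Hence Lemma
\ref{Lsum} (c) and \eqref{bx} give
\[
 |L(b_\pm,x_\pm)|\leq\frac{Cn^{-1/2}}{1+n(x-\kappa\zeta_1)^2}+C\rho^2
 \leq\frac{C(1+n\zeta_1^2)}{\sqrt n\,(1+nx^2)}+C\rho^2.
\]
Since $n\EE\zeta_1^2\leq C$, \eqref{key} proves (i) for $|x|\leq\sqrt n$. The
Schwartz function $p$ vanishes for $z\leq0$, so $p(y,z)/z^K$ is bounded for
every $K$. In particular the law $F$ has a finite second moment, and
$F(-\sqrt n)+1-F(\sqrt n)=O(1/n)$. Monotonicity now extends (i) to all $x$.

(ii) Suppose $\EE\vare_1^3<\infty$. Then $\sqrt n\,\delta_n\to0$ by dominated
convergence.

If $\EE\vare_1^4<\infty$, then $\tau(z)^2\geq\sigma^2\gamma(z)^2/12$. As
$\gamma$ is a nonzero affine function, the $j$-th term of $\Theta_n$ is
$O(j^{-2})$, uniformly in $n$ and $y$. By the Riemann--Lebesgue lemma,
$\sup_n|\Theta_n(y)|\to0$ as $|y|\to\infty$. In view of (i), it therefore
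suffices in both assertions to consider $x=y_n/\sqrt n$ for an arbitrary bounded
sequence $(y_n)$.

We evaluate both ends of \eqref{key}. Since $L$ depends on $y_0$ only modulo
$\hbar$, we may take $y_0=Y$. Write $D_n-\mu/2=hD_n'-\mu_n/2$, where
$D_n':=\sum(-1)^{n-k}(\vare_k-e_0)/h\in\ZZ$. Then
\begin{equation}\label{Lscaled}
 \sqrt n\,L(b_\pm,x_\pm)=-\frac{2h}\sigma\sum_{\iota=\pm1}\int
 \psi\Big(\frac{\sigma\sqrt n\,r-\iota\mu_n/2}{2h}+\frac{D_n'}2\Big)p(r,z)\,\dd z,
\end{equation}
where $r=\sqrt{b_\pm+2x_\pm z}$ and the integral is over those $z$ for which $r$
is real. The integrand is $O(1/(1+z^2))$.

Fix $z>0$ with $\gamma(z)\neq0$. By Lemma \ref{Lgood}, $\sqrt n\,\rho^2\to0$ in
probability. So \eqref{bx} gives $r\to1$ in probability and
\[
 \sigma\sqrt n\,r=\sigma(\sqrt n+y_nz)+Z_n+o_\PP(1),
\]
where
\[
 Z_n:=\sigma\sqrt n\Big(\frac{\zeta_2}2-\kappa z\zeta_1\Big)
 =\frac1{\sqrt n}\sum\xi_{n,k},\qquad
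 \xi_{n,k}:=\frac{\vare_kM_k-\sigma^2}{2\sigma}-u_{n,k}\gamma(z)M_k,
\]
with nonrandom $u_{n,k}=k/n+O(1/n)$. We find the limit law of
$Z_n/(2h)+D_n'/2$ modulo $1$ from its Fourier coefficients
\[
 c_{n,j}:=\EE\big[(-1)^{jD_n'}e^{\pi\ii jZ_n/h}\big],\qquad j\geq1.
\]

For odd $j$, $c_{n,j}$ is a product of $n$ factors whose moduli tend, uniformly
in $k$, to $|\EE(-1)^{(\vare_1-e_0)/h}|$. This number is less than $1$ by the
maximality of $h$, so $c_{n,j}\to0$.

If $\EE\vare_1^4<\infty$, Lindeberg's theorem shows that $Z_n$ converges in law
to $N(0,\tau(z)^2)$. Hence $c_{n,2j}\to e^{-2\pi^2j^2\tau(z)^2/h^2}$.

If $\EE\vare_1^4=\infty$, let $\tilde\xi_{n,k}$ be the difference of two
independent copies of $\xi_{n,k}$. Then
\[
 |c_{n,2j}|^2\leq\exp\Big(-\sum_k
 \EE\Big[1-\cos\frac{2\pi j\tilde\xi_{n,k}}{h\sqrt n}\Big]\Big).
\]
Restrict each expectation to the event that both innovations are at most $K$.
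For large $n$ the sum is then at least
$c\,\EE[(\vare_1^2-\vare_2^2)^2;\,\vare_1,\vare_2\leq K]-C$, with $c,C$
independent of $K$. This tends to infinity with $K$, so $c_{n,2j}\to0$.

In the last case the limit law is uniform. In the preceding case it is the law
modulo $1$ of the sum of an $N(0,\tau(z)^2/(4h^2))$ variable and an independent
variable uniform on $\{0,1/2\}$. Both laws are atomless, and $\psi$ has a single
discontinuity on the circle. Hence the expectations of the translates of $\psi$
converge, uniformly in the translation, and the $o_\PP(1)$ term does not affect
the limit.

Now $\psi(u)=-\sum_{j\geq1}\sin(2\pi ju)/(\pi j)$ for $u\notin\ZZ$, with bounded
partial sums. So the limit for the translate by $\theta$ is $0$ if
$\EE\vare_1^4=\infty$, and otherwise it is
\[
 -\sum_{j\geq1}\frac{\sin(4\pi j\theta)}{2\pi j}\,e^{-2\pi^2j^2\tau(z)^2/h^2}.
\]
Insert $\theta=(\sigma(\sqrt n+y_nz)-\iota\mu_n/2)/(2h)$, sum over $\iota$, and
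use dominated convergence in \eqref{Lscaled}. We find that
$\sqrt n\,\EE[L(b_\pm,x_\pm);\Omega_n]$ is $o(1)$ if $\EE\vare_1^4=\infty$ and
$\Theta_n(y_n)+o(1)$ otherwise. By \eqref{key}, this proves (ii).

(iii) The upper bounds follow from (i), since $\delta_n=O(1/n)$. For the lower
bounds, let $\Lambda_j$ be the image of the measure
$e^{-2\pi^2j^2\tau(z)^2/h^2}p(1,z)\,\dd z$ under $z\mapsto jz$. For
$\theta,\omega\in\RR/2\pi\ZZ$ put
\[
 \Lambda:=\sum_{j\geq1}\frac{\cos j\omega}j\,e^{\ii j\theta}\Lambda_j,\qquad
 \Theta(\theta,\omega,y):=\frac{2h}{\pi\sigma}\operatorname{Im}
 \int_0^\infty e^{2\pi\ii\sigma yu/h}\,\Lambda(\dd u).
\]
The series converges in total variation, $\Theta$ is continuous, and
$\Theta_n(y)=\Theta(2\pi\sigma\sqrt n/h,\pi\mu_n/h,y)$.

We claim that $\Theta(\theta,\omega,\cdot)$ never vanishes identically. Up to
constants, it is the Fourier transform of $\Lambda$ minus the reflection of
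$\overline\Lambda$. These two measures live on disjoint half-lines, so it is
enough to show that $\Lambda\neq0$. For $K\in\NN$,
\[
 \int u^{-K}\Lambda(\dd u)=\sum_{j\geq1}\frac{e^{\ii j\theta}\cos j\omega}{j^{K+1}}\,m_j,
 \qquad m_j:=\int_0^\infty z^{-K}e^{-2\pi^2j^2\tau(z)^2/h^2}p(1,z)\,\dd z.
\]
The $m_j$ are finite and nonincreasing in $j$. They are positive, because
$\int p(1,z)\,\dd z=\Phi'(1)$. Let $j_0\in\{1,2\}$ be the first index with
$\cos j_0\omega\neq0$. For large $K$,
\[
 |\cos j_0\omega|\,j_0^{-K-1}>\sum_{j>j_0}j^{-K-1}.
\]
The term $j_0$ then dominates the series, so the sum is nonzero. This proves the
claim.

By compactness of the torus, there are $K_0,c>0$ such that
$\int_{-K_0}^{K_0}|\Theta(\theta,\omega,y)|\,\dd y\geq2c$ for all $\theta$ and
$\omega$. Part (ii) now gives, for all large $n$,
\[
 \int_{|x|\leq K_0/\sqrt n}|F_n(x)-F(x)|\,\dd x\geq c/n.
\]
The interval has length $2K_0/\sqrt n$, so H\"older's inequality yields both
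lower bounds.
\proofend

\end{document}
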